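# A Short Proof of Finite-Time Convergence for Single-Timescale Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Zhao proved that average-reward actor-critic with a linear critic, proportional stepsizes and a single Markovian trajectory has mean squared errors of order $\log^2T/\sqrt T+\epsilon_{\rm app}$, where $\epsilon_{\rm app}$ is the approximation error of the critic. We give a short, self-contained proof of their theorem. It uses one deterministic inequality for a potential function and one Poisson equation. The operator that solves this equation also supplies all the smoothness the argument needs. The resulting bound is $\mathcal O(1/\sqrt T)+\mathcal O(\epsilon_{\rm app}^2)$, and it requires neither a burn-in period nor a smoothness assumption on the stationary distribution.

## 1 Introduction

An actor-critic (AC) method improves a policy while it is still learning the value function of that policy [8]. The analysis is easier when the two tasks are separated, either by an inner evaluation loop [9] or by an actor stepsize that is asymptotically negligible [19]. Single-timescale AC has no such separation. Every sample updates both components, and the stepsizes have a fixed ratio.

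Chen and Zhao [3] established a finite-time guarantee for this algorithm with average reward, a possibly infinite state space and Markovian sampling. Their proof follows three errors separately: those of the reward estimator, the critic and the actor. It imports six preliminary lemmas, bounds four Markovian noise terms by comparison with an auxiliary chain, and then solves three coupled nonlinear inequalities.

We show that most of this work disappears if the errors are combined before the noise is considered. The coupling is then a deterministic question, settled by completing a square. The Markovian noise enters through one scalar function, the expected rate of change of the potential at the current state. We regard this function as a reward and add a small multiple of its value function to the potential. The corrected potential satisfies a one-step inequality that telescopes.

**Table 1:** Guarantees for single-timescale AC, with approximation errors omitted.

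| Reference | Reward | Sampling | Rate |
|---|---|---|---|
| [2], [13], [15] | Discounted | i.i.d. | $1/\sqrt T$ |
| [4] | Discounted | Markovian | $\log^2T/\sqrt T$ |
| [6] | Discounted | Markovian | $1/\sqrt T$ |
| [3] | Average | Markovian | $\log^2T/\sqrt T$ |
| This paper | Average | Markovian | $1/\sqrt T$ |

### 1.1 Main Contributions

- We prove the main theorem of [3] from its assumptions, without invoking any result from reinforcement learning or stochastic approximation. Lemma C.1 replaces the three error recursions and the system that connects them. Lemma C.2 replaces the four noise lemmas and the auxiliary chain.

- We obtain all the required regularity by inverting one operator. The same inverse gives the noise correction, the policy gradient formula, and the smoothness of the stationary distribution, the average reward and the critic's target.

- The shorter argument proves more. It removes the factor $\log^2T$, replaces $\epsilon_{\rm app}$ by $\epsilon_{\rm app}^2$, holds for every $T\ge1$ and does without Assumption 3.4 of [3]. It covers every stepsize ratio allowed there.

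### 1.2 Related Work

**Actor-critic methods.** Potentials that combine the objective with squared tracking errors were used by Chen, Sun and Yin [2] and by Shen and Chen [15]. We take two ideas from this line of work: exploiting smoothness of the critic's target, and offsetting the motion of that target against the progress of the actor. Shen and Chen also relax the assumption on the stationary distribution in their discounted application. Their general theorem requires the conditional bias of each sample to vanish with the stepsize, which fails along a Markovian trajectory.

The proof in [3] combines the small-gain approach of Olshevsky and Gharesifard [13] with the auxiliary chains of [19, 20]. For discounted reward, Chen and Zhao [4] later gave a Lyapunov analysis that allows continuous actions. Hu, Chen and Huang [6] removed the logarithms in the discounted setting, using the one-step contraction of a sampling kernel with restarts. Our assumptions do not provide such a contraction. Wang et al. [18] analyze a different single-trajectory algorithm, whose critic uses compatible features.

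**Poisson equation methods.** The treatment of Markovian noise by a Poisson equation is classical [1], as are perturbed Lyapunov functions [10]. Konda and Tsitsiklis [8] used the Poisson equation in their asymptotic analysis of AC. The closest precedent for Lemma C.2 is the finite-time analysis of Karimi et al. [7], in which a suitable Lyapunov function and a regular Poisson solution are hypotheses. See [5, 11] for recent uses of the method. Perturbing a stationary distribution through an inverse operator goes back to Schweitzer [14], and general state spaces are treated in [17].

None of these tools is new. Our contribution is to arrange them into a short and complete proof for the coupled, projected algorithm.

**Notation.** Vectors carry the Euclidean norm, bounded functions the supremum norm, and linear maps the operator norm. We write $\mu f=\int f\,d\mu$. Total variation distance is normalized so that $|\mu f-\nu f|\le2\|f\|\,d_{TV}(\mu,\nu)$.

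## 2 Preliminaries

The setting and the algorithm are those of [3].

### 2.1 Markov decision process

Let $\mathcal S$ be a measurable state space, $\mathcal A$ a finite action space, $\mathcal P$ a transition kernel, and $r$ a reward with $|r(s,a)|\le U_r$. A policy $\pi_\theta$, with $\theta\in\mathbb R^p$, induces a kernel $P_\theta$ on $\mathcal S$ with stationary distribution $\mu_\theta$. We write $\mathbb E_\theta$ for expectation over a stationary transition
$$s\sim\mu_\theta,\qquad a\sim\pi_\theta(\cdot|s),\qquad s'\sim\mathcal P(\cdot|s,a).$$
In particular, $s'$ also has law $\mu_\theta$. With $r_\theta(s)=\sum_a\pi_\theta(a|s)r(s,a)$, the average reward and the value function are
$$J(\theta)=\mu_\theta r_\theta,\qquad V_\theta=\sum_{k\ge0}\big(P_\theta^kr_\theta-J(\theta)\big).$$

### 2.2 Policy gradient theorem

Since $\sum_a\nabla\pi_\theta(a|s)=0$, every bounded function $g$ of the current state satisfies
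$$\mathbb E_\theta[g(s)\nabla\log\pi_\theta(a|s)]=0.\tag{1}$$
We use the policy gradient theorem [12, 16] in the form
$$\nabla J(\theta)=\mathbb E_\theta\big[(r(s,a)+V_\theta(s'))\nabla\log\pi_\theta(a|s)\big].\tag{2}$$
It is proved under our assumptions as part of Lemma B.3.

### 2.3 The single-timescale actor-critic algorithm

The critic approximates $V_\theta(s)$ by $\phi(s)^\top\omega$, where $\phi:\mathcal S\to\mathbb R^d$ and $\|\phi(s)\|\le1$. A scalar $\eta$ estimates $J(\theta)$. Let $\Pi_{U_\omega}$ be the projection onto the ball $\{\|\omega\|\le U_\omega\}$.

**Algorithm 1** (Single-timescale actor-critic). Fix $\theta_0,\eta_0,\omega_0$ and draw $s_0$ from any distribution. For $t=0,\dots,T-1$, draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_{t+1}\sim\mathcal P(\cdot|s_t,a_t)$, and set
$$
\begin{aligned}
\delta_t&=r(s_t,a_t)-\eta_t+(\phi(s_{t+1})-\phi(s_t))^\top\omega_t,\\
\theta_{t+1}&=\theta_t+\alpha\,\delta_t\nabla\log\pi_{\theta_t}(a_t|s_t),\\
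\eta_{t+1}&=\eta_t+\gamma\,(r(s_t,a_t)-\eta_t),\\
\omega_{t+1}&=\Pi_{U_\omega}\big(\omega_t+\beta\,\delta_t\phi(s_t)\big).
\end{aligned}
$$

## 3 Main Results

### 3.1 Assumptions

Define
$$A_\theta=\mathbb E_\theta[\phi(s)(\phi(s')-\phi(s))^\top],\qquad b_\theta=\mathbb E_\theta[(r(s,a)-J(\theta))\phi(s)].$$

**Assumption 3.1** (Exploration). There is $\lambda>0$ such that $z^\top A_\theta z\le-\lambda\|z\|^2$ for all $\theta$ and $z$.

This gives $\|A_\theta^{-1}\|\le1/\lambda$. The critic's target $\omega^*(\theta)=-A_\theta^{-1}b_\theta$ therefore has norm at most $U_\omega:=2U_r/\lambda$. As in [3], this is the projection radius.

**Assumption 3.2** (Uniform ergodicity). There are $m>0$ and $\rho\in(0,1)$ such that $d_{TV}(P_\theta^k(s,\cdot),\mu_\theta)\le m\rho^k$ for all $\theta$, $s$ and $k\ge0$.

**Assumption 3.3** (Regularity of the policy). There are $B,L_l>0$ such that, for all $s$ and $a$, the map $\theta\mapsto\nabla\log\pi_\theta(a|s)$ is bounded in norm by $B$ and is $L_l$-Lipschitz.

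These are Assumptions 3.1, 3.2 and 3.3(a,b) of [3]. That paper also assumes that $\pi_\theta$ and $\nabla\mu_\theta$ are Lipschitz in $\theta$. We derive both properties in Appendix D.

### 3.2 Finite-Time Analysis

The tracking errors and the approximation error are
$$y_t=\eta_t-J(\theta_t),\qquad z_t=\omega_t-\omega^*(\theta_t),\qquad \epsilon_{\rm app}=\sup_\theta\sqrt{\mathbb E_\theta\big(\phi(s)^\top\omega^*(\theta)-V_\theta(s)\big)^2}.$$
Let $L>0$ be a Lipschitz constant of $\theta\mapsto(J(\theta),\omega^*(\theta))\in\mathbb R^{1+d}$. By Lemma B.3, there is one that depends only on the *problem parameters* $U_r,\lambda,m,\rho,B,L_l$.

**Theorem 3.4** (Markovian sampling). *Let Assumptions 3.1–3.3 hold and fix $0<c\le\lambda/(4BL)$. For every $T\ge1$, Algorithm 1 with $\alpha=c/\sqrt T$ and $\beta=\gamma=1/\sqrt T$ satisfies*
$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\,y_t^2&\le\frac C{\sqrt T}+\lambda^2\epsilon_{\rm app}^2,\\
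\frac1T\sum_{t=0}^{T-1}\mathbb E\|z_t\|^2&\le\frac C{\sqrt T}+\epsilon_{\rm app}^2,\\
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J(\theta_t)\|^2&\le\frac C{\sqrt T}+2B^2\epsilon_{\rm app}^2.
\end{aligned}
$$
*The constant $C$ depends only on the problem parameters and on $c$, $L$, $|\eta_0|$ and $\|\omega_0\|$.*

**Theorem 3.5** (i.i.d. sampling). *The same bounds hold if iteration $t$ instead uses a fresh transition $(s_t,a_t,s_t')$ with $s_t\sim\mu_{\theta_t}$, $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_t'\sim\mathcal P(\cdot|s_t,a_t)$.*

Under either sampling model, $\mathcal O(\epsilon^{-2})$ samples therefore bring the mean squared gradient below $\epsilon+2B^2\epsilon_{\rm app}^2$.

These statements contain those of [3]. Theorem 3.5 there bounds the three averages over $\tau_T\le t<T$ by $\mathcal O(\log^2T/\sqrt T)+\mathcal O(\epsilon_{\rm app})$, where $\tau_T=\min\{i\ge0:m\rho^{i-1}\le T^{-1/2}\}$ and $T\ge2\tau_T$. The summands are nonnegative, so each such average is at most twice ours. Moreover, Assumption 3.2 gives $\|V_\theta\|\le2mU_r/(1-\rho)$, and hence
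$$\epsilon_{\rm app}^2\le\Big(U_\omega+\frac{2mU_r}{1-\rho}\Big)\epsilon_{\rm app}.$$
The i.i.d. result [3, Theorem 3.6] follows in the same way.

The stepsize range of [3] is covered as well. That proof requires $c\le\lambda/(40BL_*)$, where $L_J$ and $L_*$ denote its Lipschitz constants for $J$ and $\omega^*$. Their stated values satisfy $L_J\le L_*$, because $\lambda\le\|A_\theta\|\le2$. We may thus take $L=\sqrt2L_*$, and our condition on $c$ is weaker.

### 3.3 Proof Sketch

We treat $x=(\theta,\eta,\omega)$ as a single iterate and use the potential
$$W(x)=\frac12(\eta-J(\theta))^2+\frac\lambda2\|\omega-\omega^*(\theta)\|^2-2cL^2J(\theta).\tag{3}$$
The full proof is in the appendix.

**Step 1: Mean drift analysis.** Let $D(x)$ be the derivative of $W$ along the stationary mean of the update. A deterministic calculation shows that $-D(x)$ dominates all three squared errors, up to a multiple of $\epsilon_{\rm app}^2$.

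**Step 2: Markovian noise analysis.** Given the current state $s$, the expected first-order change of $W$ is $\beta f_x(s)$, for a function $f_x$ with stationary mean $D(x)$. Let $u_x$ solve $u_x-P_\theta u_x=f_x-D(x)$. Adding $\beta u_x(s)$ to $W(x)$ cancels the dependence on $s$, so the expected increment is at most $\beta D(x)+\mathcal O(\beta^2)$.

**Step 3: Summation.** The corrected potential is bounded. The time average of $-\mathbb ED(x_t)$ is therefore at most $\mathcal O(1/(\beta T)+\beta)$.

## 4 Conclusion and Discussion

The finite-time guarantee for single-timescale AC follows from a drift inequality for the mean dynamics and one Poisson correction. In the resulting bound, Markovian sampling affects only the constant. The proof still relies on uniform ergodicity, the projection of the critic and a small stepsize ratio. We have not optimized the dependence of $C$ on the problem parameters.

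## References

[1] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[2] T. Chen, Y. Sun and W. Yin. Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems. *NeurIPS*, 2021.

[3] X. Chen and L. Zhao. Finite-time analysis of single-timescale actor-critic. *NeurIPS*, 2023. arXiv:2210.09921.

[4] X. Chen and L. Zhao. On the convergence of continuous single-timescale actor-critic. *ICML*, PMLR 267:9829–9859, 2025.

[5] S. U. Haque and S. T. Maguluri. Stochastic approximation with unbounded Markovian noise: A general-purpose theorem. arXiv:2410.21704, 2024.

[6] R. Hu, Y. Chen and L. Huang. Finite-time convergence analysis of actor-critic with evolving reward. arXiv:2510.12334, 2025.

[7] B. Karimi, B. Miasojedow, E. Moulines and H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*, 2019.

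[8] V. R. Konda and J. N. Tsitsiklis. On actor-critic algorithms. *SIAM J. Control Optim.*, 42:1143–1166, 2003.

[9] H. Kumar, A. Koppel and A. Ribeiro. On the sample complexity of actor-critic method for reinforcement learning with function approximation. arXiv:1910.08412, 2019.

[10] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, second edition, 2003.

[11] X. Liu, Z. Xie and S. Zhang. Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift. arXiv:2605.07104, 2026.

[12] P. Marbach and J. N. Tsitsiklis. Simulation-based optimization of Markov reward processes. *IEEE Trans. Automat. Control*, 46:191–209, 2001.

[13] A. Olshevsky and B. Gharesifard. A small gain analysis of single timescale actor critic. *SIAM J. Control Optim.*, 2023. arXiv:2203.02591.

[14] P. J. Schweitzer. Perturbation theory and finite Markov chains. *J. Appl. Probab.*, 5:401–413, 1968.

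[15] H. Shen and T. Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. *NeurIPS*, 2022. arXiv:2206.10414.

[16] R. S. Sutton, D. McAllester, S. Singh and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

[17] L. Truquet. A perturbation analysis of Markov chains models with time-varying parameters. *Bernoulli*, 26:2876–2906, 2020.

[18] Y. Wang, Y. Wang, Y. Zhou and S. Zou. Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation. *ICML*, 2024.

[19] Y. Wu, W. Zhang, P. Xu and Q. Gu. A finite-time analysis of two time-scale actor-critic methods. *NeurIPS*, 2020.

[20] S. Zou, T. Xu and Y. Liang. Finite-sample analysis for SARSA with linear function approximation. *NeurIPS*, 2019.

---

## A Notation

The letter $C$ denotes a constant with the dependence allowed in Theorem 3.4. Its value may change between occurrences.

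Let $\mathcal B$ be the Banach space of bounded measurable functions on $\mathcal S$, with scalars identified with constant functions. For a bounded measurable function $F$ of a transition $o=(s,a,s')$, define
$$(K_\theta F)(s)=\sum_a\pi_\theta(a|s)\int F(s,a,s')\,\mathcal P(ds'|s,a).$$
Then $\mathbb E_\theta=\mu_\theta K_\theta$, and $P_\theta$ is the restriction of $K_\theta$ to functions of $s'$ alone.

For $x=(\theta,\eta,\omega)$, put $\delta=r(s,a)-\eta+(\phi(s')-\phi(s))^\top\omega$ and
$$H(x,o)=\big(c\,\delta\,\nabla\log\pi_\theta(a|s),\ \ r(s,a)-\eta,\ \ \delta\,\phi(s)\big).$$
With $O_t=(s_t,a_t,s_{t+1})$, Algorithm 1 forms $x_t^+=x_t+\beta H(x_t,O_t)$ and projects its $\omega$-component to obtain $x_{t+1}$.

Since $\beta=\gamma\le1$, we have $|\eta_t|\le\max\{U_r,|\eta_0|\}$. We also have $\|\omega_t\|\le\max\{U_\omega,\|\omega_0\|\}$, so $|\delta_t|\le C$. Hence there is a constant $U$, independent of $T$, such that all $x_t$ and $x_t^+$ lie in the open convex set
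$$\mathcal X=\{(\theta,\eta,\omega):|\eta|<U,\ \|\omega\|<U\}.$$

## B Preliminary Lemmas

Call a map from $\mathbb R^p$ or $\mathcal X$ into a Banach space **regular** if it is bounded and Lipschitz. Call it **smooth** if it is regular and has a regular Fréchet derivative. The following lemmas are proved in Appendix D. In Lemmas B.2 and B.3, all bounds and Lipschitz constants depend only on the problem parameters.

**Lemma B.1.** *Sums and bounded bilinear products of regular maps are regular, and the same holds for smooth maps. A smooth family of invertible operators with uniformly bounded inverses has a smooth family of inverses.*

Fix a state $s_\circ$ and define an operator on $\mathcal B$ by
$$M_\theta u=u-P_\theta u+u(s_\circ).$$

**Lemma B.2.** *The operator $M_\theta$ is invertible, and $K_\theta$, $M_\theta^{-1}$ and $\mu_\theta$ are smooth in $\theta$. For $f\in\mathcal B$, the function $u=M_\theta^{-1}f$ differs from $\sum_{k\ge0}(P_\theta^kf-\mu_\theta f)$ by a constant and solves the Poisson equation*
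$$u-P_\theta u=f-\mu_\theta f.\tag{4}$$

**Lemma B.3.** *The maps $J$ and $\omega^*$ are smooth, and (2) holds.*

By Lemmas B.1 and B.3, the potential $W$ in (3) is smooth on $\mathcal X$. By Lemma B.1 and Assumption 3.3, the map $x\mapsto H(x,\cdot)$ is regular on $\mathcal X$.

## C Proof of Main Theorem

### C.1 Step 1: Mean drift analysis

Define $D(x)=\langle\nabla W(x),\mathbb E_\theta H(x,o)\rangle$, and write $y=\eta-J(\theta)$ and $z=\omega-\omega^*(\theta)$.

**Lemma C.1.** *For every $x\in\mathcal X$,*
$$D(x)\le-\tfrac18\big(y^2+\lambda^2\|z\|^2\big)-c^2L^2\|\nabla J(\theta)\|^2+2c^2L^2B^2\epsilon_{\rm app}^2.$$

*Proof.* Let $v=\mathbb E_\theta[\delta\,\nabla\log\pi_\theta(a|s)]$ be the mean actor direction. By (1), the terms $\eta$ and $\phi(s)^\top\omega$ in $\delta$ do not contribute to $v$. Subtracting (2) gives
$$v-\nabla J=\mathbb E_\theta\big[\big(\phi(s')^\top z+\phi(s')^\top\omega^*(\theta)-V_\theta(s')\big)\nabla\log\pi_\theta(a|s)\big].$$
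Since $s'\sim\mu_\theta$, it follows that
$$\|v-\nabla J\|\le B(\|z\|+\epsilon_{\rm app}).\tag{5}$$

Put $e=(y,\lambda z)$, and let $\Gamma$ be the Jacobian of $(J,\omega^*)$ at $\theta$, so that $\|\Gamma\|\le L$. Using $b_\theta+A_\theta\omega=A_\theta z$, we have
$$\nabla W=\big(-\Gamma^\top e-2cL^2\nabla J,\ \ y,\ \ \lambda z\big),\qquad \mathbb E_\theta H=\big(cv,\ \ -y,\ \ A_\theta z-y\,\mathbb E_\theta\phi(s)\big).$$
By Assumption 3.1, the last two components contribute at most
$$-y^2-\lambda^2\|z\|^2+\lambda|y|\|z\|\le-\tfrac12\|e\|^2$$
to the inner product. Therefore
$$
\begin{aligned}
D(x)&\le-\tfrac12\|e\|^2+cL\|e\|\|v\|-2c^2L^2\langle\nabla J,v\rangle\\
&\le-\tfrac14\|e\|^2+c^2L^2\big(\|v\|^2-2\langle\nabla J,v\rangle\big)\\
&=-\tfrac14\|e\|^2-c^2L^2\|\nabla J\|^2+c^2L^2\|v-\nabla J\|^2.
\end{aligned}
$$
By (5), the last term is at most $2c^2L^2B^2(\|z\|^2+\epsilon_{\rm app}^2)$. The condition $c\le\lambda/(4BL)$ gives $2c^2L^2B^2\|z\|^2\le\frac18\|e\|^2$, and the lemma follows. ∎

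### C.2 Step 2: Markovian noise analysis

For $x\in\mathcal X$, define two elements of $\mathcal B$:
$$f_x=K_\theta\langle\nabla W(x),H(x,\cdot)\rangle,\qquad u_x=M_\theta^{-1}f_x.$$
Both are products of regular maps of $x$, so both are regular. Also $\mu_\theta f_x=D(x)$. The corrected potential is
$$\mathcal L_t=W(x_t)+\beta\,u_{x_t}(s_t).$$

**Lemma C.2.** *For $1\le t<T$, we have $\mathbb E\mathcal L_{t+1}\le\mathbb E\mathcal L_t+\beta\,\mathbb ED(x_t)+C\beta^2$.*

*Proof.* The projection cannot increase $W$, because it changes only $\omega$ and the ball contains $\omega^*(\theta_{t+1})$. Since $\nabla W$ is Lipschitz and $H$ is bounded,
$$W(x_{t+1})\le W(x_t^+)\le W(x_t)+\beta\langle\nabla W(x_t),H(x_t,O_t)\rangle+C\beta^2.\tag{6}$$
For $t\ge1$ the ball also contains $\omega_t$, so $\|x_{t+1}-x_t\|\le\|x_t^+-x_t\|\le C\beta$. As $x\mapsto u_x$ is Lipschitz in the supremum norm,
$$u_{x_{t+1}}(s_{t+1})\le u_{x_t}(s_{t+1})+C\beta.\tag{7}$$

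Both inequalities hold on every sample path. Add $\beta$ times (7) to (6), and condition on $\mathcal F_t=\sigma(s_0,a_0,\dots,a_{t-1},s_t)$, which determines $x_t$. This gives
$$\mathbb E[\mathcal L_{t+1}\mid\mathcal F_t]\le W(x_t)+\beta\big(f_{x_t}+P_{\theta_t}u_{x_t}\big)(s_t)+C\beta^2.$$
By (4), $f_x+P_\theta u_x=u_x+D(x)$. The right-hand side therefore equals $\mathcal L_t+\beta D(x_t)+C\beta^2$. Taking expectations proves the lemma. ∎

### C.3 Step 3: Summation

**Proof of Theorem 3.4.** Since $W$, $u_x$ and $f_x$ are bounded on $\mathcal X$, we have $|\mathcal L_t|\le C$ and $|D(x_0)|\le C$. Sum Lemma C.2 over $1\le t<T$, divide by $\beta T$, and include the bounded term for $t=0$:
$$-\frac1T\sum_{t=0}^{T-1}\mathbb ED(x_t)\le C\Big(\frac1{\beta T}+\beta+\frac1T\Big)\le\frac C{\sqrt T}.$$
Lemma C.1 now yields
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[y_t^2+\lambda^2\|z_t\|^2+8c^2L^2\|\nabla J(\theta_t)\|^2\Big]\le\frac C{\sqrt T}+16c^2L^2B^2\epsilon_{\rm app}^2.$$
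The three terms on the left are nonnegative, and $16c^2L^2B^2\le\lambda^2$. Keeping one term at a time gives the three bounds. ∎

## D Proof of Supporting Lemmas

Below, $\partial$ denotes differentiation in a unit direction. All estimates are uniform in that direction.

**Proof of Lemma B.1.** The claim for sums is immediate. For products of regular maps, use
$$F_1G_1-F_2G_2=(F_1-F_2)G_1+F_2(G_1-G_2).$$
The product rule then gives the claim for smooth maps.

For a family $N_\theta$ as in the last assertion,
$$N_{\theta'}^{-1}-N_\theta^{-1}=-N_{\theta'}^{-1}(N_{\theta'}-N_\theta)N_\theta^{-1}.$$
This shows first that $N_\theta^{-1}$ is Lipschitz, and then that it is differentiable with $\partial N_\theta^{-1}=-N_\theta^{-1}(\partial N_\theta)N_\theta^{-1}$. This derivative is a product of regular maps, so it is regular. ∎

**Proof of Lemma B.2.** *Invertibility.* By Assumption 3.2, the series $g=\sum_{k\ge0}(P_\theta^kf-\mu_\theta f)$ converges in $\mathcal B$, and
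$$\|g\|\le\frac{2m}{1-\rho}\|f\|,\qquad g-P_\theta g=f-\mu_\theta f.$$
Set $u=g-g(s_\circ)+\mu_\theta f$. Then $u$ solves (4) and $u(s_\circ)=\mu_\theta f$, so $M_\theta u=f$.

If $M_\theta w=0$, applying $\mu_\theta$ gives $w(s_\circ)=0$. Then $w=P_\theta^kw\to\mu_\theta w$, so $w$ is constant and hence zero. Thus $M_\theta$ is invertible, with
$$\|M_\theta^{-1}\|\le1+\frac{4m}{1-\rho},\qquad \mu_\theta f=(M_\theta^{-1}f)(s_\circ).\tag{8}$$

*Smoothness.* From $\nabla\pi_\theta=\pi_\theta\nabla\log\pi_\theta$ we get $\sum_a\|\nabla\pi_\theta(a|s)\|\le B$. Integration along a segment gives $\sum_a|\pi_\theta(a|s)-\pi_{\theta'}(a|s)|\le B\|\theta-\theta'\|$. The same identity and Assumption 3.3 then give
$$\sum_a\|\nabla\pi_\theta(a|s)-\nabla\pi_{\theta'}(a|s)\|\le(B^2+L_l)\|\theta-\theta'\|.$$
These estimates, and the quadratic bound on the Taylor remainder that they imply, are uniform in $s$. Hence $K_\theta$ is smooth in operator norm, with
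$$(\partial K_\theta)F=K_\theta\big[F\,\partial\log\pi_\theta(a|s)\big].\tag{9}$$
It follows that $P_\theta$ and $M_\theta$ are smooth. By (8) and Lemma B.1, so are $M_\theta^{-1}$ and the functional $\mu_\theta$. ∎

**Proof of Lemma B.3.** The functional $\mathbb E_\theta=\mu_\theta K_\theta$ is smooth. Applying it to fixed bounded functions shows that $J(\theta)=\mathbb E_\theta r$, $A_\theta$ and $b_\theta=\mathbb E_\theta[r\phi(s)]-J(\theta)\mathbb E_\theta\phi(s)$ are smooth. Since $\|A_\theta^{-1}\|\le1/\lambda$, Lemma B.1 shows that $\omega^*=-A_\theta^{-1}b_\theta$ is smooth.

To prove (2), let $h_\theta=M_\theta^{-1}K_\theta r$. By Lemma B.2, this function is smooth in $\theta$, differs from $V_\theta$ by a constant, and satisfies
$$J(\theta)+h_\theta=K_\theta r+P_\theta h_\theta.$$
Differentiate and apply $\mu_\theta$. The terms containing $\partial h_\theta$ cancel because $\mu_\theta P_\theta=\mu_\theta$. By (9), what remains is
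$$\partial J(\theta)=\mathbb E_\theta\big[(r(s,a)+h_\theta(s'))\,\partial\log\pi_\theta(a|s)\big].$$
By (1), we may replace $h_\theta$ by $V_\theta$. ∎

## E IID Sampling Analysis

**Proof of Theorem 3.5.** Take $O_t=(s_t,a_t,s_t')$. The pathwise inequality (6) still holds, and the conditional mean of $\langle\nabla W(x_t),H(x_t,O_t)\rangle$ given $x_t$ is now exactly $D(x_t)$. Lemma C.2 therefore holds with $\mathcal L_t=W(x_t)$. Steps 1 and 3 are unchanged. ∎
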